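# A short proof of Δ-convergence for an extragradient scheme for equilibrium, zero point and fixed point problems in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Δ-convergence theorem of Juagwon and Phuengrattana (2023). The theorem concerns an iteration in a Hadamard space built from a pseudo-monotone Lipschitz-type bifunction, finitely many monotone operators with the range condition, and a nonexpansive mapping, when the three problems have a common solution. We keep the original hypotheses, except that the condition $\alpha_n\to0$ on the weight of the extragradient step is relaxed to $\limsup\alpha_n<1$. The proof uses two elementary inequalities and basic facts about asymptotic centers. It also avoids one step of the original proof, which we show by an example can fail.

**Keywords:** Equilibrium problem · Monotone operator · Asymptotic center · Δ-convergence · Hadamard space

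**Mathematics Subject Classification** 47H05 · 47H09 · 47J25

## 1 Introduction

The equilibrium problem of Blum and Oettli (1994) puts minimization problems, variational inequalities and saddle point problems in a single form. Given a nonempty closed convex set $K$ in a Hadamard space $X$ and a bifunction $f:K\times K\to\mathbb R$, it asks for a point of

$$EP(f,K)=\{x\in K: f(x,y)\ge0\ \text{ for all } y\in K\}.$$

Quoc et al. (2008) solved it in the linear setting by an extragradient method, which performs two proximal minimizations per iteration. Khatibzadeh and Mohebbi (2019) carried this method over to Hadamard spaces; see also Iusem and Mohebbi (2020).

Zeros of monotone operators are classically approximated by the proximal point algorithm (Martinet 1970; Rockafellar 1976). Its Hadamard space version is due to Khatibzadeh and Ranjbar (2017). Moharami and Eskandani (2020) combined the two methods in an anchored iteration. Juagwon and Phuengrattana (2023) then brought in a nonexpansive mapping $T$ and studied the scheme

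$$
\begin{cases}
z_n=J^{A_N}_{\gamma_n^N}\circ\cdots\circ J^{A_1}_{\gamma_n^1}x_n,\\[2pt]
y_n=\operatorname{argmin}_{y\in K}\{f(z_n,y)+\frac1{2\lambda_n}d(z_n,y)^2\},\\[2pt]
w_n=\operatorname{argmin}_{y\in K}\{f(y_n,y)+\frac1{2\lambda_n}d(z_n,y)^2\},\\[2pt]
v_n=\beta_nx_n\oplus(1-\beta_n)Tz_n,\\[2pt]
x_{n+1}=\alpha_nw_n\oplus(1-\alpha_n)Tv_n,
\end{cases}\tag{1.1}
$$

where $A_1,\dots,A_N$ are monotone operators. Their Theorem 3.3 states that $\{x_n\}$ Δ-converges to a common solution, under hypotheses that include $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Theirs is the only proof of this theorem that we know, and it has a gap. Its formula (3.16) asserts that $e_n=d(z_n,y_n)+d(y_n,w_n)$ tends to zero along every Δ-convergent subsequence of $\{x_n\}$. However, $w_n$ enters (1.1) with the vanishing weight $\alpha_n$, so the descent estimate gives only $\sum\alpha_ne_n^2<\infty$. Example 4.1 shows that the assertion can fail under the hypotheses of the theorem.

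In this paper we prove the full theorem by a shorter route. One descent inequality controls all the residuals. We then move from each index of an arbitrary subsequence to the next index at which $e_n$ is small, and compare asymptotic radii. The original proof relies on the nonexpansiveness of resolvents, a comparison of resolvents of different orders, the demiclosedness principle, an Opial-type lemma and two-sided bounds for $f(y_n,w_n)$. None of these is invoked here. The only convergence results we quote are the three standard facts in Lemma 2.1.

Several ingredients are known. Lemma 3.1 is the usual extragradient estimate (Quoc et al. 2008; Khatibzadeh and Mohebbi 2019, Lemma 2.1), with the test point left free as in Nemirovski (2004). Lemma 3.2 is the definition of monotonicity written out, in the manner of Khatibzadeh and Ranjbar (2017). Recognizing a fixed point by the uniqueness of an asymptotic center goes back to Edelstein (1972). Estimating the motion over a stretch of large residuals is familiar from gradient methods with diminishing steps (Bertsekas and Tsitsiklis 2000). Our contribution is to combine these into a direct comparison of asymptotic centers, which shortens the proof and closes the gap.

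## 2 Preliminaries

In a geodesic space, $tx\oplus(1-t)y$ denotes the point of a geodesic from $x$ to $y$ at distance $(1-t)d(x,y)$ from $x$. A *Hadamard space* is a complete geodesic space $(X,d)$ in which

$$d(tx\oplus(1-t)y,z)^2\le t\,d(x,z)^2+(1-t)d(y,z)^2-t(1-t)d(x,y)^2\tag{2.1}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Geodesics are then unique, and each function $d(\cdot,z)$ is convex along them. A mapping $T:K\to K$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ is its set of fixed points.

For a bounded sequence $\{x_n\}$ in $X$ and an infinite set $M\subset\mathbb N$, put

$$r_M(u)=\limsup_{n\in M,\ n\to\infty}d(x_n,u),\qquad u\in X.$$

A minimizer of $r_M$ is an *asymptotic center* of $\{x_n\}_{n\in M}$. A bounded sequence *Δ-converges* to $p$ if each of its subsequences has $p$ as its unique asymptotic center. These notions are unaffected if $x_n$ is replaced by $x_n'$ with $d(x_n,x_n')\to0$.

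**Lemma 2.1** *Let $\{x_n\}$ be a bounded sequence in a Hadamard space and let $M\subset\mathbb N$ be infinite.*

(i) (Dhompongsa et al. 2006) *The function $r_M$ has exactly one minimizer, denoted by $\bar x_M$.*

(ii) (Dhompongsa et al. 2007) *Every closed convex set containing $\{x_n\}_{n\in M}$ contains $\bar x_M$.*

(iii) (Kirk and Panyanak 2008) *The sequence $\{x_n\}_{n\in M}$ has a Δ-convergent subsequence.*

Following Berg and Nikolaev (2008), write

$$\langle\overrightarrow{uv},\overrightarrow{xy}\rangle=\tfrac12\big(d(u,y)^2+d(v,x)^2-d(u,x)^2-d(v,y)^2\big).$$

The dual space $X^*$ of Kakavandi and Amini (2010) consists of the classes $[t\overrightarrow{uv}]$ with $t\in\mathbb R$ and $u,v\in X$. They act by $\langle[t\overrightarrow{uv}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{uv},\overrightarrow{xy}\rangle$, and two classes are equal when their actions agree. In particular, $[t\overrightarrow{uu}]$ is the zero element $0$.

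An operator $A:X\rightrightarrows X^*$, with domain $D(A)=\{x:Ax\ne\emptyset\}$, is *monotone* if

$$\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle\quad\text{whenever } x^*\in Ax,\ y^*\in Ay.$$

It satisfies the *range condition* if for all $x\in X$ and $\gamma>0$ there is $z$ with $[\gamma^{-1}\overrightarrow{zx}]\in Az$. For monotone $A$ this point is unique, since two such points $z,z'$ satisfy

$$0\le\langle\overrightarrow{zx},\overrightarrow{z'z}\rangle-\langle\overrightarrow{z'x},\overrightarrow{z'z}\rangle=-d(z,z')^2.$$

It is denoted by $J_\gamma^Ax$. By definition, $J^A_\gamma x\in D(A)$, and $J^A_\gamma x=x$ if and only if $x\in A^{-1}(0)$.

**Assumption 2.2** The bifunction $f:K\times K\to\mathbb R$ has the following properties.

- (B₁) Each $f(x,\cdot)$ is convex and lower semicontinuous.
- (B₂) If $\{u_n\}\subset K$ Δ-converges to $u$, then $\limsup f(u_n,y)\le f(u,y)$ for all $y\in K$.
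- (B₃) There are $c_1,c_2>0$ with $f(x,y)+f(y,z)\ge f(x,z)-c_1d(x,y)^2-c_2d(y,z)^2$ for all $x,y,z\in K$.
- (B₄) If $f(x,y)\ge0$, then $f(y,x)\le0$.

A proper convex lower semicontinuous function on a Hadamard space, plus a positive multiple of $d(z,\cdot)^2$, has a unique minimizer (Bačák 2014, Sect. 2.2). Thus (B₁) makes the minimizers in (1.1) well defined.

## 3 Main results

We first prove one inequality for the extragradient step and one for a resolvent. Each will be used twice: at a solution to obtain descent, and at a general point to identify a limit.

**Lemma 3.1** *Let $K$ be a nonempty closed convex subset of a Hadamard space, and let $f$ satisfy* (B₁) *and* (B₃). *Let $0<\lambda\le b<\min\{\frac1{2c_1},\frac1{2c_2}\}$ and put $\kappa=\frac12-b\max\{c_1,c_2\}>0$. Given $z\in K$, let $y$ minimize $2\lambda f(z,\cdot)+d(z,\cdot)^2$ and let $w$ minimize $2\lambda f(y,\cdot)+d(z,\cdot)^2$ over $K$. Then*

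$$d(w,u)^2+\kappa\big(d(z,y)+d(y,w)\big)^2\le d(z,u)^2+2\lambda f(y,u)\quad\text{for all }u\in K.\tag{3.1}$$

*Proof* Let $h$ be either of the two minimized functions and let $m$ be its minimizer. For $u\in K$ and $0<t<1$, convexity and (2.1) give

$$h(m)\le h(tu\oplus(1-t)m)\le th(u)+(1-t)h(m)-t(1-t)d(m,u)^2.$$

Subtracting $(1-t)h(m)$, dividing by $t$ and letting $t\to0$ yields $h(m)+d(m,u)^2\le h(u)$. In particular,

$$
\begin{aligned}
2\lambda f(z,y)+d(z,y)^2+d(y,w)^2&\le2\lambda f(z,w)+d(z,w)^2,\\
2\lambda f(y,w)+d(z,w)^2+d(w,u)^2&\le2\lambda f(y,u)+d(z,u)^2.
\end{aligned}
$$

Add these and apply (B₃) to $z,y,w$:

$$d(w,u)^2+(1-2\lambda c_1)d(z,y)^2+(1-2\lambda c_2)d(y,w)^2\le d(z,u)^2+2\lambda f(y,u).$$

Both coefficients $1-2\lambda c_i$ are at least $2\kappa$, so (3.1) follows. □

**Lemma 3.2** *Let $A$ be a monotone operator with the range condition on a Hadamard space $X$. For $x,q\in X$ and $\gamma>0$, the points $z=J^A_\gamma x$ and $u=J_1^Aq$ satisfy*

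$$\gamma\big(d(z,u)^2-d(z,q)^2\big)\le d(x,u)^2-d(z,u)^2-d(x,z)^2.\tag{3.2}$$

*In particular, if $q\in A^{-1}(0)$, then $d(z,q)^2\le d(x,q)^2-d(x,z)^2$.*

*Proof* Since $[\gamma^{-1}\overrightarrow{zx}]\in Az$ and $[\overrightarrow{uq}]\in Au$, monotonicity gives $\gamma\langle\overrightarrow{uq},\overrightarrow{uz}\rangle\le\langle\overrightarrow{zx},\overrightarrow{uz}\rangle$. Multiply by 2, expand, and drop the term $\gamma d(u,q)^2$ on the left. For the last claim, note that $u=q$ when $q\in A^{-1}(0)$. □

The next result contains Theorem 3.3 of Juagwon and Phuengrattana (2023), which is the case $\alpha_n\to0$.

**Theorem 3.3** *Let $K$ be a nonempty closed convex subset of a Hadamard space $X$, let $f$ satisfy Assumption 2.2, and let $T:K\to K$ be nonexpansive. Let $A_1,\dots,A_N:X\rightrightarrows X^*$ be monotone operators with the range condition, with $D(A_N)\subset K$. Suppose that*

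$$\Theta=F(T)\cap EP(f,K)\cap\bigcap_{i=1}^NA_i^{-1}(0)\neq\emptyset,$$

*and that $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and $\{\lambda_n\},\{\gamma_n^i\}\subset(0,\infty)$ satisfy*

- (C1) $\liminf\gamma_n^i>0$ *for* $i=1,\dots,N$;
- (C2) $0<a\le\lambda_n\le b<\min\{\frac1{2c_1},\frac1{2c_2}\}$ *for some constants* $a,b$;
- (C3) $\limsup\alpha_n<1$ *and* $\sum\alpha_n=\infty$;
- (C4) $\liminf\beta_n(1-\beta_n)>0$.

*Then, for every $x_1\in K$, the sequence $\{x_n\}$ defined by* (1.1) *Δ-converges to a point of $\Theta$.*

*Proof* Since $D(A_N)\subset K$, all five sequences in (1.1) lie in $K$. Put $z_n^0=x_n$ and $z_n^i=J^{A_i}_{\gamma_n^i}z_n^{i-1}$, so that $z_n^N=z_n$. Let

$$C=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(0),\qquad s_n=\sum_{i=1}^Nd(z_n^{i-1},z_n^i)^2,\qquad e_n=d(z_n,y_n)+d(y_n,w_n).$$

*Step 1: Descent.* Let $q\in C$. Applying Lemma 3.2 to each resolvent gives $d(z_n,q)^2\le d(x_n,q)^2-s_n$. Since $T$ is nonexpansive and fixes $q$, (2.1) yields

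$$
\begin{aligned}
d(Tv_n,q)^2&\le\beta_nd(x_n,q)^2+(1-\beta_n)d(z_n,q)^2-\beta_n(1-\beta_n)d(x_n,Tz_n)^2\\
&\le d(x_n,q)^2-\beta_n(1-\beta_n)\big(s_n+d(x_n,Tz_n)^2\big).
\end{aligned}\tag{3.3}
$$

Also $d(w_n,q)\le d(z_n,q)+e_n\le d(x_n,q)+e_n$. By convexity of $d(\cdot,q)$,

$$d(x_{n+1},q)\le d(x_n,q)+\alpha_ne_n\qquad(q\in C).\tag{3.4}$$

For $p\in\Theta$ we have $f(y_n,p)\le0$ by (B₄), so (3.1) gives $d(w_n,p)^2\le d(x_n,p)^2-\kappa e_n^2$. Combining this with (3.3) by means of (2.1), we get

$$d(x_{n+1},p)^2\le d(x_n,p)^2-\kappa\alpha_ne_n^2-(1-\alpha_n)\beta_n(1-\beta_n)\big(s_n+d(x_n,Tz_n)^2\big).$$

Hence $d(x_n,p)$ converges for every $p\in\Theta$, the sequence $\{x_n\}$ is bounded, and the subtracted terms are summable. By (C3) and (C4),

$$\sum_n\alpha_ne_n^2<\infty,\qquad d(x_n,Tz_n)\to0,\qquad d(x_n,z_n^i)\le N\sqrt{s_n}\to0\quad(0\le i\le N).\tag{3.5}$$

*Step 2: $\bar x_M\in C$ for every infinite $M\subset\mathbb N$.* The point $q=\bar x_M$ lies in $K$ by Lemma 2.1(ii). From $d(x_n,Tq)\le d(x_n,Tz_n)+d(z_n,q)$ and (3.5) we get $r_M(Tq)\le r_M(q)$. Hence $Tq=q$ by Lemma 2.1(i).

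For $u=J_1^{A_i}q$, inequality (3.2) gives

$$d(z_n^i,u)^2\le d(z_n^i,q)^2+\frac{d(z_n^{i-1},u)^2-d(z_n^i,u)^2}{\gamma_n^i}.$$

The fraction tends to zero by boundedness, (3.5) and (C1). So $r_M(u)\le r_M(q)$, and again $u=q$. This means that $q\in A_i^{-1}(0)$.

*Step 3: Moving to indices where $e_n$ is small.* Fix an infinite set $M$ and put $q=\bar x_M$. Starting from $m_0=0$, choose for $k=1,2,\dots$ an index $n_k\in M$ with

$$n_k>m_{k-1}\quad\text{and}\quad\sum_{j\ge n_k}\alpha_je_j^2\le\frac1{k^2},$$

and let $m_k$ be the first index $m\ge n_k$ with $e_m<1/k$. It exists because $\sum\alpha_j=\infty$ while $\sum\alpha_je_j^2<\infty$. For $n_k\le j<m_k$ we have $e_j\le ke_j^2$. Since $q\in C$, (3.4) gives

$$d(x_{m_k},q)\le d(x_{n_k},q)+k\sum_{n_k\le j<m_k}\alpha_je_j^2\le d(x_{n_k},q)+\frac1k.\tag{3.6}$$

By Lemma 2.1(iii), there is an infinite set $L\subset\{m_1,m_2,\dots\}$ along which $x_n$ Δ-converges. Its limit $p=\bar x_L$ lies in $C$ by Step 2. Along $L$ we have $e_n\to0$, so by (3.5) $y_n$ also Δ-converges to $p$ along $L$. For $u\in K$, (B₂) and (3.1) give

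$$f(p,u)\ge\limsup_{n\in L}f(y_n,u)\ge\lim_{n\in L}\frac{d(w_n,u)^2-d(z_n,u)^2}{2\lambda_n}=0,$$

because $\{z_n\}$ is bounded, $d(w_n,z_n)\le e_n$ and $\lambda_n\ge a$. Therefore $p\in\Theta$.

*Step 4: Conclusion.* Since $p\in\Theta$, the whole sequence $d(x_n,p)$ converges. Hence

$$r_{\mathbb N}(p)=r_M(p)=r_L(p)\le r_L(q)\le r_M(q)\le r_M(\bar x_{\mathbb N})\le r_{\mathbb N}(\bar x_{\mathbb N}).$$

The four inequalities come from $p=\bar x_L$, (3.6), $q=\bar x_M$ and $M\subset\mathbb N$, in that order. So $p$ minimizes both $r_M$ and $r_{\mathbb N}$, and Lemma 2.1(i) gives $\bar x_M=p=\bar x_{\mathbb N}$. As $M$ was arbitrary, $\{x_n\}$ Δ-converges to $\bar x_{\mathbb N}\in\Theta$. □

**Remark 3.4** The two consequences drawn by Juagwon and Phuengrattana (2023) follow as in their paper, now under (C3). Their Theorem 3.4 is the case $T=I$. Their Corollary 3.5 is the case $A_i=\partial g_i$, where each $g_i$ is proper, convex and lower semicontinuous on $K$ and is extended by $+\infty$ outside $K$. Indeed, $\partial g_i$ is monotone and satisfies the range condition (Kakavandi and Amini 2010), its domain lies in $K$, and its zeros are the minimizers of $g_i$.

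## 4 An example

This section is not needed for the proof. It shows that Step 3 cannot be replaced by the claim that $e_n\to0$ along every Δ-convergent subsequence, even when $\alpha_n\to0$. The idea of a slowly turning orbit comes from Genel and Lindenstrauss (1975) and Hundal (2004). For another use of Euclidean cones in examples on Δ-convergence, see Lytchak and Petrunin (2021).

**Example 4.1** Let $X=K$ be the Euclidean cone over $[0,\infty)$. Its points are the pairs $(\rho,\theta)\in[0,\infty)^2$, with all $(0,\theta)$ identified to a vertex $o$, and

$$d\big((\rho,\theta),(\rho',\theta')\big)^2=\rho^2+\rho'^2-2\rho\rho'\cos\min\{\pi,|\theta-\theta'|\}.$$

This is a Hadamard space. Sectors of opening less than $\pi$ are convex and Euclidean, and points whose angles differ by at least $\pi$ are joined through $o$ (Bridson and Haefliger 1999, Chap. I.5 and Theorem II.3.14).

*The data.* Let $N=1$, $A_1x=\{0\}$ for all $x$, and

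$$T(\rho,\theta)=(\rho,\theta+\exp(-\theta)),\qquad g(\rho,\theta)=\max\{\rho\cos\theta,0\},\qquad f(x,y)=g(y)-g(x).$$

The map $\theta\mapsto\theta+\exp(-\theta)$ is 1-Lipschitz, so $T$ is nonexpansive. Its only fixed point is $o$, and $\Theta=\{o\}$.

The function $g$ is convex and 1-Lipschitz in each Euclidean sector. On a geodesic through $o$ it is nonnegative, vanishes at $o$ and is affine on either side. So $g$ is convex and 1-Lipschitz on $X$. Lemma 2.1(ii), applied to its sublevel sets, gives (B₂). The rest of Assumption 2.2 is immediate, with $c_1=c_2=\frac14$.

Take $x_1=(1,1)$, $\lambda_n=\gamma_n^1=1$ and $\beta_n=\frac12$. Then $z_n=x_n$ and $y_n=w_n$.

*The weights.* Suppose that $x_n=(\rho_n,\theta_n)$ with $\rho_n>0$ and $\theta_n\ge1$, and put $\delta_n=\exp(-\theta_n)<\frac12$. Then

$$Tv_n=\big(\rho_n\cos(\delta_n/2),\ \theta_n+\eta_n\big),\qquad \eta_n=\tfrac12\delta_n+\delta_n\exp(-\delta_n/2)\in[\delta_n,\tfrac32\delta_n].$$

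Any point $(\rho,\theta)=tx_n\oplus(1-t)Tv_n$ with $0\le t\le\frac12$ satisfies $\rho\le\rho_n$, $0\le\theta-\theta_n\le\eta_n$ and

$$
\begin{aligned}
\rho\cos(\theta-\theta_n)&\ge\rho_n\cos(\delta_n/2)\cos\eta_n>(1-2\delta_n^2)\rho_n,\\
\rho\sin(\theta-\theta_n)&\ge\tfrac12\rho_n\cos(\delta_n/2)\sin\delta_n>\tfrac14\delta_n\rho_n.
\end{aligned}
$$

It therefore lies in the open set

$$U_n=\{(\rho,\theta):\rho>(1-2\delta_n^2)\rho_n,\ \ \tfrac14\delta_n<\theta-\theta_n<2\delta_n\}.$$

If $n$ is the $k$-th index with $g(x_n)=0$, then $w_n=x_n$, and we set $\alpha_n=1/(k+1)$. This gives $x_{n+1}\in U_n$. If $g(x_n)>0$, we choose $\alpha_n\in(0,1/n)$ so small that $x_{n+1}\in U_n$, which is possible because $Tv_n\in U_n$.

*The orbit.* The bounds $\frac14\delta_n<\theta_{n+1}-\theta_n<2\delta_n$ force $\theta_n\to\infty$ and $\theta_{n+1}-\theta_n\to0$. Hence $\cos\theta_n\le0$ infinitely often, and the set $M=\{n:\cos\theta_n\ge\frac12\}$ is infinite. The first fact gives $\sum\alpha_n=\infty$, and $\alpha_n\to0$ by construction. So all the hypotheses of Juagwon and Phuengrattana (2023, Theorem 3.3) hold. By Theorem 3.3 above, $\{x_n\}$ Δ-converges to $o$.

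On the other hand, since $\theta_{n+1}-\theta_n<1$,

$$\sum_n\delta_n^2\le4\sum_n\delta_n(\theta_{n+1}-\theta_n)\le4\int_1^\infty\exp(1-t)\,dt<\infty.$$

Thus $\rho_n\ge\rho_*:=\prod_j(1-2\delta_j^2)>0$ for all $n$. By Step 1, $d(x_n,o)\le d(x_1,o)=1$, so (3.1) with $u=o$ gives

$$2g(y_n)\le d(x_n,o)^2-d(y_n,o)^2\le2d(x_n,y_n).$$

As $g$ is 1-Lipschitz, $g(x_n)\le2d(x_n,y_n)$. Consequently

$$d(z_n,y_n)\ge\tfrac12g(x_n)\ge\tfrac14\rho_*\qquad\text{for all }n\in M.$$

Formula (3.16) of Juagwon and Phuengrattana (2023) therefore fails for the Δ-convergent subsequence $\{x_n\}_{n\in M}$. Since $d(x_n,o)\ge\rho_*$, the example also shows that Δ-convergence in Theorem 3.3 cannot be improved to convergence in the metric.
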